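\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{A Stopping-Distance Proof of Safety for QP-Controlled Multi-Agent Systems Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the safety theorem of Wu, Liu, Egerstedt and Jiang for their multi-agent controller based on quadratic programming (QP). Each agent is an integrator driven through an uncertain actuation system, the obstacles are stationary, and the velocity commands are continuous and bounded. We show that the feasible set of the QP shrinks to the origin when a neighbor comes within an explicit radius, and that an agent with zero velocity reference travels only a bounded distance. Safety follows if the radius exceeds the safety distance by two stopping distances and the agents start at least that far apart, with actuation states within a prescribed bound. No Lipschitz estimate for the QP, Lyapunov inequality or small-gain argument is needed. The actuation system only has to satisfy a state bound for bounded references and to slow down exponentially for the zero reference. The design parameters are obtained in closed form, and the closed loop is shown to have a solution for all time.
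\end{abstract}

\section{Introduction}

A mobile robot has to pursue its task without coming too close to other robots or to obstacles. Control barrier functions express the second requirement as linear inequalities on the input, and quadratic programming (QP) selects the admissible input nearest to a given command \cite{Ames,Wang}. When this input is a velocity reference for an inner loop, the tracking error of that loop must also be accounted for; see, e.g., \cite{Molnar}.

Wu, Liu, Egerstedt and Jiang \cite{Wu} treated this problem for multiple agents with uncertain actuation dynamics. Their QP has a relaxation parameter and a feasible set reshaped by a fixed family of normal vectors. Their main theorem states that, for suitable parameters, command bounds and initial states, the agents keep a safety distance forever. The proof compares the reshaped set with the original one, bounds the relaxation parameter from below, derives a robust Lyapunov estimate, and obtains Lipschitz bounds from Hager's theorem \cite{Hager}. It concludes with a nonlinear small-gain analysis in the spirit of \cite{JTP}, carried out separately before and after agents brake. Feasible-set reshaping has since been extended in \cite{WuCascade,WuReshape}. Both \cite{WuCascade} and the survey \cite{Survey} continue to derive safety from small-gain conditions. We know of no earlier proof of the theorem by a different route.

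An older way to certify collision avoidance is to leave enough room to stop. It underlies the dynamic window approach \cite{Fox}, the braking mode of \cite{Wang}, and the formally verified controllers of \cite{Mitsch}.

This paper shows that the theorem of \cite{Wu}, with the controller unchanged, is a statement about stopping distances. Near a neighbor, the constraints of the QP demand a retreat whose speed increases as the distance decreases. The same constraints cap the speed. Inside some radius the two requirements conflict, and the only feasible point is the origin. Two agents inside this radius therefore coast, and the distance they can cover is bounded by the stability of their actuation systems.

Both ingredients have antecedents in \cite{Wu}. Proposition 3 there bounds the constraint data when the relaxation parameter is positive, and Case (B1) of the proof integrates the velocity of agents that have braked. Our contribution is to notice that two facts of this kind prove the whole theorem, and to derive the first in two lines, with a threshold that does not depend on the barrier functions. Under the assumptions of \cite{Wu}, it follows that the safety distance and the bounds on the commands and initial actuation states can be prescribed freely, provided that the safety margin, the barrier gain and the initial separation are large enough. No result of \cite{Wu} is used.

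Section \ref{sec:problem} describes the system and the assumptions, and Section \ref{sec:limits} explains what makes the standard argument long. Section \ref{sec:design} recalls the controller and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:examples} contains two examples, and Section \ref{sec:conclusion} concludes. The Appendix constructs closed-loop solutions.

\subsection*{Notations}

The Euclidean norm is $|\cdot|$, and $\hat x=x/|x|$ for $x\ne0$. Inequalities between vectors hold componentwise. For a signal $u$, $\|u\|_t$ is the essential supremum of $|u|$ on $[0,t)$. We write $\sat(r)=\max\{\min\{r,1\},0\}$, and $\id$ for the identity function.

A continuous, strictly increasing function vanishing at zero is of class $\mathcal K$ if its domain is $\mathbb R_+$, and of class $\mathcal K^e$ if its domain is an open interval containing zero. A positive, continuously differentiable function on a half-line $(-a,\infty)$ is of class $\mathcal{M^-C}$ if it is strictly decreasing and strictly convex, and it tends to zero at infinity together with its derivative.

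Projection onto a nonempty closed convex set is nonexpansive. In particular, it does not increase the norm when the set contains the origin.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

Let $\mathcal N_a$ and $\mathcal N_o$ be finite index sets of agents and of stationary obstacles, with positions $p_i\in\mathbb R^n$ collected in $p$. A \emph{neighbor} of an agent is any other agent or any obstacle. Agent $i$ obeys
\begin{equation}
\dot p_i=v_i,\qquad \dot z_i=f(z_i,v_i^*),\qquad v_i=g(z_i,v_i^*),
\label{eq:plant}
\end{equation}
where $z_i\in\mathbb R^m$ is the actuation state, $v_i^*\in\mathbb R^n$ is the velocity reference, and $f$, $g$ are locally Lipschitz. The controller computes $v_i^*$ from $p$ and a velocity command $v_i^c$. With $\tilde p_{ij}=p_i-p_j$ and a safety distance $D>0$, the objective is
\begin{equation}
|\tilde p_{ij}(t)|\ge D\quad\text{for every agent $i$ and neighbor $j$.}
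\label{eq:safe}
\end{equation}

\subsection{Assumptions on the Actuation Systems and the Commands}

Let $\tilde v_i=v_i-v_i^*$. The following two assumptions are taken from \cite{Wu}.

\begin{assumption}
\label{as:1}
For some $\alpha_{z1},\alpha_{z2},\gamma\in\mathcal K$, $c_{\tilde v}\ge1$ and $\lambda>0$, the response to any initial state and any bounded, locally Lipschitz reference satisfies, for all $t\ge0$,
\begin{align}
|\tilde v_i(t)|&\le c_{\tilde v}e^{-\lambda t}|z_i(0)|+\gamma(\|\dot v_i^*\|_t),\label{eq:track}\\
|z_i(t)|&\le\alpha_{z1}(|z_i(0)|)+\alpha_{z2}(\|v_i^*\|_t).\label{eq:state}
\end{align}
\end{assumption}

\begin{assumption}
\label{as:2}
The commands are continuously differentiable, with $|v_i^c(t)|\le\bar v^c$ and $|\dot v_i^c(t)|\le\bar v^{cd}$ for all $t\ge0$.
\end{assumption}

\begin{remark}
\label{rem:weak}
Our proofs use only \eqref{eq:state}, the continuity of $v_i^c$, the bound $|v_i^c|\le\bar v^c$, and the following special case of \eqref{eq:track}:
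\begin{equation}
v_i^*\equiv0\ \Rightarrow\ |v_i(t)|\le c_{\tilde v}e^{-\lambda t}|z_i(0)|.
\label{eq:coast}
\end{equation}
All results below hold under these weaker hypotheses.
\end{remark}

\subsection{Characterization of Safety}

The design involves a safety margin $D_s>0$, a function $\mu\in\mathcal{M^-C}$ on $(-D_s,\infty)$ with $\mu_0=\mu(0)$, and a function $\alpha_V\in\mathcal K^e$ whose domain contains the range of $\mu-\mu_0$. For $\tilde p_{ij}\ne0$, put
\begin{equation}
\begin{gathered}
V_{ij}=\mu(|\tilde p_{ij}|-D_s),\qquad a_{ij}=\alpha_V(V_{ij}-\mu_0),\\
u_{ij}=-\tilde p_{ij}/|\tilde p_{ij}|.
\end{gathered}
\label{eq:a}
\end{equation}
Thus $a_{ij}$ is a strictly decreasing function of the distance $|\tilde p_{ij}|$, and it vanishes at $D_s$. Let $V_m$ be the largest $V_{ij}$ over all agents and their neighbors, and let $|z_m|=\max_{i\in\mathcal N_a}|z_i|$.

\section{Limitations of the Standard Argument}
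\label{sec:limits}

Suppose that two agents enforce the usual barrier constraint $u_{ij}^Tv_i^*+a_{ij}\le0$. Then
\[
\frac{d}{dt}|\tilde p_{ij}|\ge2a_{ij}-|\tilde v_i|-|\tilde v_j|,
\]
so safety depends on the tracking errors. Inequality \eqref{eq:track} bounds these errors by $\dot v_i^*$. This derivative depends on the sensitivity of the QP and on the velocities $v_k^*+\tilde v_k$, hence on the tracking errors again. Closing this loop calls for a Lipschitz constant and a gain condition. Braking, which makes the reference jump, needs a separate treatment.

There is a second reason to avoid \eqref{eq:track}.

\begin{example}[A first-order lag]
\label{ex:lag}
Let $\dot z_i=-\lambda(z_i-v_i^*)$ and $v_i=z_i$. For $z_i(0)=0$ and a constant $v_i^*\ne0$, the right-hand side of \eqref{eq:track} is zero, whereas $\tilde v_i(0)=-v_i^*$. So \eqref{eq:track} fails as written. On the other hand, \eqref{eq:state} and \eqref{eq:coast} hold with $\alpha_{z1}=\alpha_{z2}=\id$ and $c_{\tilde v}=1$.\hfill$\Diamond$
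\end{example}

The proof below examines the velocity of an agent only on intervals where its reference is zero, so the loop never arises.

\section{QP-Based Design with an Explicit Safety Condition}
\label{sec:design}

We first recall the controller of \cite{Wu}. Agent $i$ uses a constant matrix $A_i^r\in\mathbb R^{n_p\times n}$, $n_p>n$, whose rows $l_1^T,\dots,l_{n_p}^T$ are unit vectors, any $n$ of them linearly independent. For a constant $c_A\in(0,1)$ and every unit vector $u$, the set $\mathcal J(u)=\{q:l_q^Tu\ge c_A\}$ is required to satisfy\footnote{In \cite{Wu}, condition \eqref{eq:J2} is written as a minimum over the open half-space $\{y:y^Tu>0\}$. It is to be read pointwise, as here. Our safety proof does not use it.}
\begin{gather}
\card\mathcal J(u)\ge n,\label{eq:J1}\\
\max_{q\in\mathcal J(u)}l_q^Ty>0\quad\text{whenever }y^Tu>0.\label{eq:J2}
\end{gather}
Fix any $c_K\ge c_A^{-1}$ and $c_P>0$. For each row $q$ and neighbor $j$ of agent $i$, define
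\begin{equation}
\begin{aligned}
\sigma_{qj}&=\sat\big(c_K(c_A-l_q^Tu_{ij})\big),\\
\varphi_{qj}&=(1-\sigma_{qj})(l_q^Tu_{ij})\,a_{ij}-\sigma_{qj}c_P.
\end{aligned}
\label{eq:phi}
\end{equation}
Given $\delta>0$, let $a_i^r(p)$ be the vector with components $\delta^{-1}\max_j\varphi_{qj}$. The reshaped feasible set is
\begin{equation}
\mathcal P_i^r(p)=\{[v;d]:A_i^rv+a_i^r(p)d\le0,\ 0\le d\le\delta\}.
\label{eq:P}
\end{equation}
These are formulas (36), (39) and (40) of \cite{Wu}, written entry by entry. With $s=d/\delta\in[0,1]$, the constraints read
\begin{equation}
l_q^Tv+s\varphi_{qj}\le0\quad\text{for all $q$ and $j$.}
\label{eq:con}
\end{equation}
The set $\mathcal P_i^r(p)$ is closed and convex and contains the origin. Hence the QP
\begin{equation}
\text{minimize }\ |v-v_i^c(t)|^2+(d-\delta)^2\ \text{ over }\ \mathcal P_i^r(p)
\label{eq:QP}
\end{equation}
has a unique solution $x_i(t,p)$, the projection of $[v_i^c(t);\delta]$ onto $\mathcal P_i^r(p)$. The implemented controller is
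\begin{equation}
\begin{bmatrix}v_i^*(t)\\ \delta_i(t)\end{bmatrix}=
\begin{cases}
x_i(t,p(t)),&\text{if }\inf_{\tau\in[0,t)}\delta_i(\tau)\ne0,\\
0,&\text{otherwise,}
\end{cases}
\label{eq:law}
\end{equation}
with $\inf\emptyset=\infty$. An agent in the second case is said to have \emph{braked}.

A \emph{solution} on $[0,t_f)$ consists of locally absolutely continuous states with all $\tilde p_{ij}\ne0$, and measurable controls, that satisfy \eqref{eq:plant} almost everywhere and \eqref{eq:law} everywhere.

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{Wu}}]
\label{th:1}
One can choose $\mu\in\mathcal{M^-C}$, $\alpha_V\in\mathcal K^e$ and positive constants $\delta$, $D$, $D_s$, $\bar v^c$, $\bar v^{cd}$, $\bar z_{m0}$, $\bar V_{m0}$ so that, under Assumptions \ref{as:1} and \ref{as:2}, the closed loop \eqref{eq:plant}, \eqref{eq:law} satisfies \eqref{eq:safe} for all $t\ge0$ whenever $|z_m(0)|\le\bar z_{m0}$ and $V_m(0)\le\bar V_{m0}$.
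\end{theorem}

We deduce it from an explicit statement. For positive $\delta$, $D$, $\bar v^c$ and $\bar z_{m0}$, define
\begin{equation}
\begin{aligned}
\bar v^*&=\bar v^c+\min\{\delta,\ c_P/c_A\},\\
\bar z&=\alpha_{z1}(\bar z_{m0})+\alpha_{z2}(\bar v^*),\\
\ell&=c_{\tilde v}\bar z/\lambda,\qquad R=D+2\ell.
\end{aligned}
\label{eq:const}
\end{equation}
The number $\ell$ will bound the stopping distance. None of these constants depends on $\mu$, $\alpha_V$, $D_s$, $\bar v^{cd}$ or the number of agents.

\begin{theorem}
\label{th:2}
Let $\delta$, $D$, $\bar v^c$, $\bar v^{cd}$ and $\bar z_{m0}$ be arbitrary positive constants, and let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $D_s>R$ and
\begin{equation}
\alpha_V\big(\mu(R-D_s)-\mu_0\big)\ge c_P/c_A^2.
\label{eq:cond}
\end{equation}
Consider an initial state with $|z_m(0)|\le\bar z_{m0}$ and $|\tilde p_{ij}(0)|\ge R$ for every agent $i$ and neighbor $j$. Then:
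\begin{enumerate}
\item every solution satisfies \eqref{eq:safe}, $|v_i^*|\le\bar v^*$ and $|z_i|\le\bar z$ throughout its interval of definition;
\item a solution exists on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Instead of prescribing $\bar v^c$ and $\bar z_{m0}$, one may prescribe any $D_s>D>0$. Indeed, $\ell$ tends to zero with $\bar v^c$, $\bar z_{m0}$ and $\min\{\delta,c_P\}$. So $D_s>R$ holds when these three numbers are small, and \eqref{eq:cond} is then met by scaling $\alpha_V$.
\end{remark}

\section{Properties of the Design and Proof of the Main Result}
\label{sec:proof}

Subsection \ref{sub:A} checks that the controller can be built. Subsections \ref{sub:P} and \ref{sub:z} give one property of the QP and one of the actuation system, and Subsection \ref{sub:safe} combines them.

\subsection{Existence of the Matrix $A_i^r$}
\label{sub:A}

\begin{proposition}
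For every $n\ge1$, there is a matrix $A_i^r$ meeting the requirements of Section \ref{sec:design} with $c_A=1/2$.
\end{proposition}

\begin{IEEEproof}
Cover the unit sphere by finitely many nonempty, relatively open sets of diameter less than $1/5$. Pick $n$ vectors from each set. As in \cite[Lemma 1]{Wu}, pick them one at a time, avoiding every subspace spanned by at most $n-1$ earlier choices. This is possible because finitely many proper subspaces cannot cover a nonempty open cone. Any $n$ of the chosen vectors are then linearly independent, and $n_p\ge2n$.

The $n$ vectors picked from a set containing $u$ satisfy $l_q^Tu>4/5$, which gives \eqref{eq:J1}. If $y^Tu>0$, the unit vector $w$ along $u+\hat y$ satisfies $w^Tu=w^T\hat y>1/\sqrt2$. For a row with $|l_q-w|<1/5$, both $l_q^Tu$ and $l_q^T\hat y$ exceed $1/\sqrt2-1/5>1/2$. This gives \eqref{eq:J2}.
\end{IEEEproof}

\subsection{Collapse of the Feasible Set Near a Neighbor}
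\label{sub:P}

If $\sigma_{qj}<1$, then $l_q^Tu_{ij}>c_A-c_K^{-1}\ge0$. So the coefficient of $a_{ij}$ in \eqref{eq:phi} is never negative, and
\begin{equation}
a_{ij}\ge0\Rightarrow\varphi_{qj}\ge-c_P,\qquad a_{ij}\le0\Rightarrow\varphi_{qj}\le0.
\label{eq:sign}
\end{equation}
Also, since $\mathcal J(\hat v)$ is nonempty for $v\ne0$,
\begin{equation}
c_A|v|\le\max_q l_q^Tv\quad\text{for all }v\in\mathbb R^n.
\label{eq:net}
\end{equation}

\begin{proposition}
\label{pr:QP}
The QP \eqref{eq:QP} has the following properties:
\begin{enumerate}
\item if $a_{ij}>c_P/c_A^2$ for some neighbor $j$, then $\mathcal P_i^r(p)=\{0\}$;
\item if $|v_i^c|\le\bar v^c$, its solution $[v;d]$ satisfies $|v|\le\bar v^*$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\textbf{Property 1:} Let $[v;d]$ be feasible, let $s=d/\delta$, and suppose that $a_{ij}\ge0$. By \eqref{eq:net}, \eqref{eq:con} and \eqref{eq:sign},
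\begin{equation}
c_A|v|\le\max_ql_q^Tv\le sc_P.
\label{eq:cap}
\end{equation}
For $q\in\mathcal J(u_{ij})$ we have $\sigma_{qj}=0$, so $\varphi_{qj}\ge c_Aa_{ij}$, and \eqref{eq:con} gives
\begin{equation}
sc_Aa_{ij}\le-l_q^Tv\le|v|.
\label{eq:push}
\end{equation}
Hence $sc_A^2a_{ij}\le sc_P$. If $a_{ij}>c_P/c_A^2$, this forces $s=0$, and then $v=0$ by \eqref{eq:cap}.

\textbf{Property 2:} The origin is feasible, so $|v|\le|[v_i^c;\delta]|\le\bar v^c+\delta$. If some $a_{ij}\ge0$, then $|v|\le c_P/c_A$ by \eqref{eq:cap}. Otherwise all $\varphi_{qj}\le0$ by \eqref{eq:sign}. In that case $v$ is the projection of $v_i^c$ onto the slice $\{w:[w;d]\in\mathcal P_i^r(p)\}$, which contains the origin, so $|v|\le\bar v^c$.
\end{IEEEproof}

\subsection{Stopping Distance of the Uncertain Actuation System}
\label{sub:z}

\begin{proposition}
\label{pr:stop}
Under Assumption \ref{as:1}, let $(p_i,z_i)$ satisfy \eqref{eq:plant} on $[0,t_1]$, with $|z_i(0)|\le\bar z_{m0}$ and a measurable reference bounded by $\bar v^*$. Then:
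\begin{enumerate}
\item $|z_i(t)|\le\bar z$ on $[0,t_1]$;
\item if $v_i^*=0$ on $(t_0,t_1)$, then $|p_i(t_1)-p_i(t_0)|\le\ell$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\textbf{Property 1:} For a Lipschitz reference this is \eqref{eq:state}. In general, extend $v_i^*$ by zero and let $v^h(t)$ be its average over $[t,t+h]$. Then $v^h$ is Lipschitz, is bounded by $\bar v^*$, and tends to $v_i^*$ in $L^1[0,t_1]$ as $h\to0$. By \eqref{eq:state}, the response $z^h$ to $v^h$ from $z_i(0)$ is bounded by $\bar z$. Thus all states and inputs involved lie in one compact set, on which $f$ has a Lipschitz constant $L$. Gronwall's inequality gives
\[
|z_i(t)-z^h(t)|\le Le^{Lt_1}\int_0^{t_1}|v_i^*-v^h|\,d\tau\to0.
\]

\textbf{Property 2:} On $[t_0,t_1]$, $z_i$ is the zero-reference response from $z_i(t_0)$. By \eqref{eq:coast} and Property 1, $|v_i(t)|\le c_{\tilde v}\bar ze^{-\lambda(t-t_0)}$ on $(t_0,t_1)$. The integral of this bound is at most $\ell$.
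\end{IEEEproof}

\subsection{Stopping-Distance Analysis for Safety of the Multi-Agent System}
\label{sub:safe}

\begin{IEEEproof}[Proof of Theorem \ref{th:2}]
At every time, each control is either the solution of the QP or zero. So $|v_i^*|\le\bar v^*$ by Proposition \ref{pr:QP}, and $|z_i|\le\bar z$ by Proposition \ref{pr:stop}.

Fix an agent $i$, a neighbor $j$ and a time $t_1$. If $|\tilde p_{ij}(t_1)|\ge R$, there is nothing to prove. Otherwise, let $t_0$ be the last time before $t_1$ at which $|\tilde p_{ij}|=R$. It exists by continuity, because $|\tilde p_{ij}(0)|\ge R$.

On $(t_0,t_1]$ the distance is less than $R$, so $a_{ij}>c_P/c_A^2$ by \eqref{eq:a} and \eqref{eq:cond}. By Proposition \ref{pr:QP}, $v_i^*=0$ on this interval. If $j$ is an agent, then also $v_j^*=0$, since $a_{ji}=a_{ij}$. If $j$ is an obstacle, it does not move. By Proposition \ref{pr:stop}, each of the two is displaced by at most $\ell$, and therefore
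\[
|\tilde p_{ij}(t_1)|\ge R-2\ell=D.
\]
This proves the first assertion. The second is a routine continuation argument, given in the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:1}]
Take any positive $\delta$, $D$, $\bar v^c$, $\bar v^{cd}$ and $\bar z_{m0}$, and compute $R$ from \eqref{eq:const}. Take any $D_s>R$ and any $\mu\in\mathcal{M^-C}$ on $(-D_s,\infty)$, for instance $\mu(s)=e^{-s}$. Set
\[
\bar V_{m0}=\mu(R-D_s),\qquad
\alpha_V(s)=\frac{c_P\,s}{c_A^2(\bar V_{m0}-\mu_0)}\quad(s>-2\mu_0).
\]
Since $\bar V_{m0}>\mu_0$, the function $\alpha_V$ is of class $\mathcal K^e$, and it satisfies \eqref{eq:cond}. The condition $V_m(0)\le\bar V_{m0}$ says exactly that all $|\tilde p_{ij}(0)|\ge R$. Hence Theorem \ref{th:2} applies.
\end{IEEEproof}

\begin{remark}
The first assertion of Theorem \ref{th:2} does not rely on braking being permanent. It holds for every solution along which each control is, at each time, either the solution of the QP or zero.
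\end{remark}

\begin{remark}
\label{rem:free}
These parameter choices do not immobilize the agents. If all neighbors of agent $i$ are at distance at least $D_s$, then $[0;\delta]$ is feasible by \eqref{eq:sign}. It costs less than the origin, which by \eqref{eq:net} is the only feasible point with $d=0$. So the QP returns $d>0$.

Suppose further that $a_{ij}\le-\bar a<0$ for all $j$. For each $q$ and $j$, either $l_q^Tu_{ij}\ge c_A/2$ or $\sigma_{qj}\ge1/2$. In both cases $\varphi_{qj}\le-\frac12\min\{c_A\bar a,c_P\}$. Hence the QP returns unchanged every command with $|v_i^c|\le\frac12\min\{c_A\bar a,c_P\}$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Parameter Selection for Planar Agents}

Consider the lag of Example \ref{ex:lag} with $n=2$ and $\lambda=10$; it is covered by Remark \ref{rem:weak}. Let the rows of $A_i^r$ be the unit normals of a regular $11$-gon, so that $c_A=\cos(2\pi/11)\approx0.841$. Choose
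\begin{gather*}
c_K=1.2,\quad c_P=0.5,\quad\delta=100,\\
\bar v^c=0.25,\quad\bar z_{m0}=0.15,\quad D=0.2.
\end{gather*}
Then $\bar z<1$, $\ell<0.1$ and $R<0.4$. With $D_s=0.5$, $\mu(s)=1/(s+D_s)$ and $\alpha_V(s)=1.5s$, the left-hand side of \eqref{eq:cond} exceeds $0.75$, and the right-hand side is less than $0.71$.

Thus any number of agents that start at least $0.4$ from their neighbors, with speeds at most $0.15$, always keep a distance of at least $0.2$. By Remark \ref{rem:free}, the QP leaves the command unchanged when all neighbors are at distance at least $1$.

\subsection{Sharpness of the Distance Estimate}

Let $\dot z_i=-\lambda z_i$ and $v_i=v_i^*+z_i$. Assumption \ref{as:1} holds with $c_{\tilde v}=1$, $\alpha_{z1}=\id$ and $\alpha_{z2}=\varepsilon\id$, for any $\varepsilon>0$. Suppose that \eqref{eq:cond} is strict. Start two agents at distance $R$, with $z_1(0)$ and $z_2(0)$ of norm $\bar z_{m0}$ and pointing toward each other. Both references are then zero, and
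\[
|\tilde p_{12}(t)|=R-\frac{2\bar z_{m0}}{\lambda}(1-e^{-\lambda t})\ \longrightarrow\ D+\frac{2\varepsilon\bar v^*}{\lambda}.
\]
Since $\varepsilon$ is arbitrary, the factor $2$ in $R=D+2\ell$ cannot be lowered in Theorem \ref{th:2}.

\section{Conclusions}
\label{sec:conclusion}

The safety theorem of \cite{Wu} follows from the two inequalities \eqref{eq:cap} and \eqref{eq:push} and a bound on the distance covered under a zero reference. The argument yields an explicit sufficient condition and asks less of the actuation system.

Like the original theorem, the result concerns separation only and does not promise that the agents complete their tasks. The Lipschitz and gain estimates of \cite{Wu} are separate results, which we neither use nor reprove. Their small-gain conditions may also certify parameter values that \eqref{eq:cond} does not. A natural next question is whether a similarly direct argument can rule out braking altogether.

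\appendices
\section{Technical Lemma and Existence of Closed-Loop Solutions}

We use Hoffman's bound \cite{Hoffman}: for every real matrix $A$ there is a constant $H$ such that, whenever $\{w:Aw\le b\}$ is nonempty, its distance from any point $v$ is at most $H|(Av-b)_+|$. Here $(\cdot)_+$ is the componentwise positive part.

Let $\mathcal X$ be the open set of configurations with all $\tilde p_{ij}\ne0$. Let $\mathcal E_i$ be the set of $(t,p)\in\mathbb R_+\times\mathcal X$ at which the last component of $x_i(t,p)$ is positive.

\begin{lemma}
\label{le:cont}
The restriction of $x_i$ to $\mathcal E_i$ is continuous.
\end{lemma}

\begin{IEEEproof}
Let $(t^k,p^k)\to(t,p)$ in $\mathcal E_i$, and take any $[v;d]\in\mathcal P_i^r(p)$. The system $A_i^rw\le-a_i^r(p^k)d$ is solvable, as one sees by rescaling $x_i(t^k,p^k)$. By Hoffman's bound and the continuity of $a_i^r$, it has solutions $w^k\to v$.

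The points $x_i(t^k,p^k)$ are bounded and cost no more than $[w^k;d]$. So each of their cluster points lies in $\mathcal P_i^r(p)$ and costs no more than $[v;d]$. Since $[v;d]$ was arbitrary, every cluster point equals $x_i(t,p)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the second assertion of Theorem \ref{th:2}]
Let $\mathcal O_i$ be the interior of $\mathcal E_i$ in $\mathbb R_+\times\mathcal X$. We build a solution in stages. Agent $i$ follows the QP until $(t,p(t))$ first lies outside $\mathcal O_i$, and its control is zero afterwards. At that single instant it takes the value prescribed by \eqref{eq:law}, which does not affect the trajectory. These controls obey \eqref{eq:law}. Before that instant $\delta_i$ is continuous and positive, hence has a positive infimum on compact intervals, and after it $\delta_i$ is zero.

At the start $\tau$ of a stage, let $\mathcal S$ be the set of agents that have stayed in their sets $\mathcal O_i$ on $[0,\tau]$. Apply the QP to these agents and the zero reference to the others. By Lemma \ref{le:cont}, the resulting vector field is continuous on the relatively open set where $p\in\mathcal X$ and $(t,p)\in\mathcal O_i$ for all $i\in\mathcal S$. Peano's theorem gives a right-maximal solution in this set, on an interval $[\tau,\tau')$.

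Suppose that $\tau'<\infty$. By the first assertion, the references and actuation states are bounded, and all distances are at least $D$. The state thus has a bounded derivative and a limit at $\tau'$, with $p(\tau')\in\mathcal X$. By maximality, $(\tau',p(\tau'))\notin\mathcal O_i$ for some $i\in\mathcal S$, so the next stage has a smaller $\mathcal S$. After finitely many stages, $\tau'=\infty$.
\end{IEEEproof}

By Remark \ref{rem:free}, an agent in this solution can begin to brake only when some neighbor is within distance $D_s$.

\end{document}
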